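\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eop}{\hfill $\Box$}
\newcommand{\pf}[1]{\bigskip\noindent{\em Proof of \bf #1.}\ }
\theoremstyle{definition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Example}{Example}[section]

\title{Prescribing the Implicit Bias of AdaGrad\\ at Every Learning Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On separable data, AdaGrad converges in direction to the solution of a weighted hard-margin SVM problem whose weights depend on the run. We show that, in the worst case, little more can be said. For any fixed finite list of learning rates, all but an exponentially small (in the dimension) fraction of the lists of unit vectors are exactly the asymptotic directions of AdaGrad on some dataset. After adding two coordinates, and in general no fewer, any continuous curve of classifiers can be traced to any accuracy by varying the learning rate. This happens from zero initialization, with small steps, and on data clustered arbitrarily tightly around one point. We also determine exactly which pairs of directions can arise from two runs on the same dataset.
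\end{abstract}

\section{Introduction}

For logistic regression on separable data, the classifier found by an optimizer is the limit of $\bm w(t)/\|\bm w(t)\|$. For several optimizers this limit can be described from the data alone. Gradient descent (GD) maximizes the Euclidean margin \citep{soudry18}, steepest descent maximizes the margin in its own norm \citep{gunasekar18}, and Adam with decaying steps and no stability constant maximizes the $\ell_\infty$ margin \citep{zhang24}.

AdaGrad \citep{duchi11} behaves differently. \citet{gunasekar18} proved that its accumulated squared gradients stay bounded, and inferred that its limit should remember the initial conditions. \citet{qian19} proved that the limit exists and solves a weighted SVM problem, with weights determined by the limit $\bm h_\infty$ of the adaptive learning rates. They also found datasets on which the weights have no effect, and they closed the arXiv version of their paper by asking whether the direction really changes with the initialization or the learning rate.

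Later work has supported this dependence. \citet{wang21} extended the weighted characterization to homogeneous networks and to a continuous-time AdaGrad flow, and observed sensitivity to initialization in experiments. The closest rigorous result that we know is due to \citet{gronich26}. They study continuous-time Adam in a regime where its normalized second moments converge. For width-one linear networks with two inputs, they construct datasets on which the initialization moves the limit over any given compact subset of certain open regions of the sphere. For least squares, \citet{wilson17} gave a problem on which adaptive methods select a poor classifier, the same one for all convergent step sizes.

These results leave open how the outcomes of different AdaGrad runs on one dataset are related. One might expect a stronger theorem in the most benign setting, where the initialization is zero, the steps are small and the normalized margin is almost one. Do nearby learning rates then give nearby classifiers? Does the classifier at least move in an orderly way as the learning rate grows?

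\subsection{Our Contribution}

The answer to both questions is no, already under the assumptions of \citet{qian19}.

\begin{itemize}
\item We construct datasets on which AdaGrad has exactly prescribed asymptotic directions at finitely many prescribed learning rates (Theorem \ref{exact}). The only condition concerns two coordinates, and in high dimension it holds for nearly all lists of directions (Proposition \ref{random}).
\item We show that any continuous curve of classifiers, padded with two zero coordinates, can be approximated uniformly by the asymptotic direction as a function of the learning rate (Theorem \ref{curve}). The number two is optimal (Proposition \ref{sharp}).
\item We characterize the pairs of directions that two runs can have (Theorem \ref{pairs}). They are precisely the pairs allowed by the weighted SVM problem with unrestricted weights. Thus the theorem of \citet{qian19} already implies every constraint on two asymptotic directions that holds for all datasets and hyperparameters.
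\end{itemize}

The main tool is a set of four points that multiplies one of AdaGrad's denominators by a large factor, almost independently of its initial value.

\subsection{Paper Organization}

Section 2 fixes the setting and recalls the convergence theorem. Section 3 computes the limiting adaptive learning rates on our datasets, converts them into prescribed directions, and draws the consequences. Section 4 lists what remains open. All proofs are in the Appendix.

\section{Problem Setup}

We absorb the labels into the features, so a dataset is a finite list $X=(\bm x_1,\dots,\bm x_N)$ in $\real^p$, $p\ge2$, with repetitions allowed. The loss is
\[
\mathcal L(\bm w)=\sum_{n=1}^N l(\bm w^T\bm x_n),\qquad l(u)=\log(1+e^{-u}).
\]
Norms are Euclidean unless marked otherwise. The product $\odot$, quotients and powers of vectors are element-wise. With $\bm g(t)=\nabla\mathcal L(\bm w(t))$ and $\eta,\epsilon>0$, AdaGrad is
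\begin{equation}\label{ada}
\bm w(t+1)=\bm w(t)-\eta\,\bm h(t)\odot\bm g(t),\qquad
\bm h(t)=\big(\epsilon\bm 1+\bm g(0)^2+\dots+\bm g(t)^2\big)^{-1/2}.
\end{equation}
Unless we say otherwise, $\bm w(0)=\bm 0$. Every run considered in our theorems and propositions satisfies the following two conditions.

\medskip
{\bf Assumption 1.} Some $\bm w_*$ has $\bm w_*^T\bm x_n>0$ for all $n$.

{\bf Assumption 2.} $\eta\beta\le\sqrt\epsilon$, where $\beta=\frac14\sum_n\|\bm x_n\|^2$.
\medskip

For a separable $X$ and a vector $\bm D$ with positive entries, let
\begin{equation}\label{svm}
W(X,\bm D)=\underset{\bm w^T\bm x_n\ge1,\ \forall n}{\arg\min}\ \sum_{i=1}^pD_iw_i^2 .
\end{equation}

\begin{Theorem}[{\citealp[Theorems 3.1 and 3.2]{qian19}}]\label{qq}
Under Assumptions 1 and 2, and for any $\bm w(0)$, the vectors $\bm h(t)$ converge to a positive vector $\bm h_\infty$, and $\bm w(t)/\|\bm w(t)\|$ converges to the direction of $W(X,\bm h_\infty^{-1})$.\footnote{To match their hypotheses literally, put $S=2\sqrt\beta$ and write $\mathcal L$ with the data $\bm x_n/S$ and the loss $u\mapsto l(Su)$. Both this loss and $\mathcal L$ are $\beta$-smooth, and our Assumption 2 implies their Assumption 4.}
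\end{Theorem}

We write $\bm u(\eta)$ for this unit vector. Our problem is to find out which functions $\eta\mapsto\bm u(\eta)$ can occur.

\section{The Asymptotic Direction as a Function of the Learning Rate}

\subsection{Limits of the Adaptive Learning Rates}

Suppose the dataset consists of $K\pi_n$ copies of $\sigma\bm a_n$ for each $n$, where $K,\pi_n,\sigma>0$. Set
\[
F(\bm v)=\sum_n\pi_n l(\bm v^T\bm a_n),\quad \bm v(t)=\sigma\bm w(t),\quad
\bm D(t)=\frac{\eta}{K}\,\bm h(t)^{-1},\quad \lambda=\frac{\eta\sqrt\epsilon}{K},\quad\kappa=\eta^2\sigma^2 .
\]
Then \eqref{ada} takes the \emph{rescaled form}
\begin{equation}\label{resc}
\bm D(t)^2=\bm D(t-1)^2+\kappa\nabla F(\bm v(t))^2,\qquad
\bm v(t+1)=\bm v(t)-\kappa\frac{\nabla F(\bm v(t))}{\bm D(t)},
\end{equation}
with $\bm D(-1)=\lambda\bm 1$. When $\kappa=0$ we interpret \eqref{resc} as the flow, in a time $\tau\ge0$,
\begin{equation}\label{flow}
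\dot{\bm v}=-\frac{\nabla F(\bm v)}{\bm D},\qquad \frac{d}{d\tau}\bm D^2=\nabla F(\bm v)^2,\qquad \bm D(0)=\lambda\bm 1 .
\end{equation}
This is the AdaGrad flow of \citet{wang21}. It exists for all time because $\nabla F$ is bounded. Differentiation gives two identities:
\begin{equation}\label{ident}
F(\bm v)+2\sum_iD_i\ \text{ is constant},\qquad\quad
D_i(\tau)=\lambda\exp\Big(\frac12\int_0^\tau\dot v_i^2\Big).
\end{equation}

Let $\omega$ denote the parameters $\big((\bm a_n,\pi_n)_n,\lambda,\bm v(0),\kappa\big)$, where $\pi_n,\lambda>0$ and $\kappa\ge0$. Write $\bm D_\infty(\omega)$ and $F_\infty(\omega)$ for the limits of $\bm D$ and $F$ along the run. For separable points, write $W(\omega)=W((\bm a_n)_n,\bm D_\infty(\omega))$. The first lemma lets us work with the flow over an infinite time horizon.

\begin{Lemma}\label{cont}
Fix the dimension and the number of points. If $\omega_j\to\omega$ and $\kappa=0$ in $\omega$, then
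\[
\limsup_{j\to\infty}\|\bm D_\infty(\omega_j)-\bm D_\infty(\omega)\|_1\le2F_\infty(\omega).
\]
If the points of $\omega$ are separable, then $F_\infty(\omega)=0$ and $W(\omega_j)\to W(\omega)$.
\end{Lemma}

The sequence $\omega_j$ is arbitrary, so for separable points the convergence is uniform when $\eta$ ranges over a compact interval.

In \eqref{flow} the learning rate appears only through the initial value $\lambda$. This is the main difficulty. A denominator that grows far beyond $\lambda$ usually forgets $\lambda$, while one that stays near $\lambda$ is as small as any weight in \eqref{svm} can be. We need a denominator that is much larger than $\lambda$ and still proportional to it. To obtain one, consider the four points
\begin{equation}\label{four}
(1-\nu)\bm e_1+\theta\bm e_2,\qquad(1+\nu)\bm e_1+\theta\bm e_2,\qquad\bm e_1-\theta\bm e_2,\qquad\bm e_1-\theta\bm e_2 .
\end{equation}
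Their loss has a curved valley that leaves the origin along $\bm e_1$. For small $\lambda$ the flow stays at the bottom of this valley, so the velocity $\dot v_2$ hardly depends on $\lambda$. The second identity in \eqref{ident} then multiplies $D_2$ by a fixed factor. The next lemma makes this precise and leaves room for a few additional points.

\begin{Lemma}\label{amp}
For each $\nu\in(0,1/4]$ there is $J>0$ with the following property. Fix $p\ge2$, $\theta\in(0,1]$ and $M\ge1$. Let $F$ be formed from the four points \eqref{four}, each with weight one, and further points $\bm r_j$ with weights $\pi_j$ such that
\[
\sum_j\pi_j\le M\lambda,\qquad\|\bm r_j-(1-2\nu)\bm e_1\|\le M\lambda .
\]
Start the flow \eqref{flow} at $\bm 0$. Then as $\lambda\to0$, uniformly over the further points and weights,
\[
D_{\infty,1}\to2\log2,\qquad \frac{D_{\infty,2}}{\lambda}\to e^{J/\theta^2},\qquad\frac{D_{\infty,i}}{\lambda}\to1\quad(i\ge3).
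\]
\end{Lemma}

\subsection{Prescribing the Directions of AdaGrad Iterates}

Let $m\ge2$, let $0<\eta_1<\dots<\eta_m$, and let $\bm u_1,\dots,\bm u_m$ be unit vectors in $\real^p$. We call the list $(\eta_k,\bm u_k)_k$ \emph{admissible} if there are two coordinates $i,j$, each having a constant nonzero sign along the list, such that the numbers $y_k=|u_{k,j}/u_{k,i}|$ satisfy
\begin{equation}\label{adm}
1<\frac{y_k}{y_{k+1}}<\frac{\eta_{k+1}}{\eta_k}\qquad(k=1,\dots,m-1).
\end{equation}
The other $p-2$ coordinates are unrestricted. AdaGrad commutes with permutations and sign changes of the coordinates. We may therefore assume that $(i,j)=(1,2)$ and that $\bm u_k$ is a positive multiple of $(1,\bm\xi_k)$, where $\bm\xi_k=(y_k,\bm z_k)\in\real\times\real^{p-2}$.

For small $\theta$, Lemma \ref{amp} produces weights $D_1\gg D_2\gg D_3,\dots,D_p$ in which $D_2/D_1$ is nearly proportional to $\eta$. We now design support vectors that turn this single ratio into a classifier. The idea of placing a given graph on a convex surface, so that a parametric program traces it, comes from inverse parametric optimization \citep{baes08,hempel13}.

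\begin{Lemma}\label{read}
Let $(\eta_k,\bm u_k)_k$ be admissible and let $\rho>0$. There are $\delta>0$ and vectors $\bm b_1,\dots,\bm b_n\in\real^p$, with $n\le(m+1)\max(1,2p-4)$, for which the following holds. Suppose that $0<\mu\le\delta$, that $\eta\in[\eta_k,\eta_{k+1}]$, and that $\bm d\in\real^{p-1}$ is a positive vector with $\|\bm d-(\eta,0,\dots,0)\|\le\delta$. Then
\[
W\big((\bm e_1-\mu\bm b_j)_{j\le n},\,(1,\mu\bm d)\big)=w_1(1,\bm\xi),
\]
where $w_1\ge1$ and $\bm\xi$ is within $\rho$ of the segment $[\bm\xi_k,\bm\xi_{k+1}]$. If $\eta$ is one of the numbers $\eta_i$, then $\bm\xi=\bm\xi_i$.
\end{Lemma}

Combining these points with many copies of \eqref{four} gives our main result.

\begin{Theorem}\label{exact}
Let $(\eta_k,\bm u_k)_{k\le m}$ be admissible, with coordinates arranged as above, and let $\epsilon,\rho>0$. There is a dataset $X$ with at most $2p(m+1)$ distinct points, all within $\rho$ of $\bm e_1$, such that the following hold for AdaGrad on $\sigma X$ whenever $\sigma>0$ is small enough.

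(i) Assumptions 1 and 2 hold for all $\eta\in[\eta_1,\eta_m]$.

(ii) $\bm u(\eta_k)=\bm u_k$ for $k=1,\dots,m$.

(iii) For $\eta\in[\eta_k,\eta_{k+1}]$, the direction $\bm u(\eta)$ is within $\rho$ of the shorter great circle arc from $\bm u_k$ to $\bm u_{k+1}$.
\end{Theorem}

Scaling by $\sigma$ changes neither the separating directions nor the normalized margin, and it makes $\eta\beta/\sqrt\epsilon$ as small as we like. Passing to fine grids of learning rates, we obtain whole curves. From now on $I\subset(0,\infty)$ is a compact interval of positive length.

\begin{Theorem}\label{curve}
Let $\bm c:I\to\real^p$ be a continuous curve of unit vectors with $c_1\ge0$ and $c_2=0$, and let $\epsilon,\rho>0$. There are $N$, $\sigma_0>0$ and a nonempty open set of datasets $X\in(\real^p)^N$, with all points within $\rho$ of $\bm e_1$, such that AdaGrad on $\sigma X$ satisfies
\[
\|\bm u(\eta)-\bm c(\eta)\|\le\rho
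\]
for all $\eta\in I$, all $0<\sigma\le\sigma_0$ and all initial points with $\|\bm w(0)\|\le1$.
\end{Theorem}

In particular, every continuous curve of unit vectors can be traced after padding it with two zero coordinates. One zero coordinate suffices if some coordinate of the curve never changes sign. Because the set of datasets is open, this effect does not need repeated points or exact cancellations.

\subsection{The Range of Possible Asymptotic Directions}

\subsubsection{Comparison with GD}

The asymptotic direction of GD is that of $W(X,\bm 1)$ \citep{soudry18}, which lies in the cone spanned by the data. On the datasets above, with $\rho<1$, it is therefore within an angle $\arcsin\rho$ of $\bm e_1$.

\begin{Example}\label{ex}
Take $\eta_1=0.01$ and $\eta_2=0.0101$, and let $\bm u_1,\bm u_2\in\real^3$ be the directions of
\[
(1,\ 1.005,\ 1000)\qquad\text{and}\qquad(1,\ 1,\ -1000).
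\]
This list is admissible. Hence there is a dataset with normalized margin as close to one as we like on which a one percent change of the learning rate turns AdaGrad's classifier by more than $179^\circ$. Both classifiers are almost orthogonal to that of GD.
\end{Example}

In high dimension the target directions need not be special in any way.

\begin{Proposition}\label{random}
Fix $0<\eta_1<\dots<\eta_m$. There is $c>0$ such that, for every $p\ge2$, independent uniformly random unit vectors $\bm u_1,\dots,\bm u_m\in\real^p$ form an admissible list with probability at least $1-e^{-cp}$. On this event some dataset has $\bm u(\eta_k)=\bm u_k$ for all $k$.
\end{Proposition}

\subsubsection{Varying the Initialization}

The initial point can take over the role of the learning rate. This case is easier and does not need Lemma \ref{amp}. As in \citet{gronich26}, the initial point sets the weights through examples that are not support vectors.

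\begin{Proposition}\label{init}
Fix $\eta,\epsilon,\rho>0$ and an admissible list $(s_k,\bm u_k)_{k\le m}$. There are a dataset and a continuous path of initial points $\bm w_0(s)$ on one coordinate axis such that the asymptotic direction from $\bm w_0(s_k)$ is $\bm u_k$ for every $k$. For $s\in[s_k,s_{k+1}]$, the direction from $\bm w_0(s)$ is within $\rho$ of the arc from $\bm u_k$ to $\bm u_{k+1}$.
\end{Proposition}

\subsubsection{The Only Constraint on Two Runs}

The two distinguished coordinates in our construction cannot be avoided.

\begin{Theorem}\label{pairs}
Fix $\epsilon>0$. For distinct unit vectors $\bm u,\bm u'\in\real^p$, the following are equivalent.

(i) On some dataset they are the asymptotic directions of AdaGrad for two learning rates, from zero initialization.

(ii) On some dataset they are the asymptotic directions of AdaGrad for two initial points, with the same learning rate.

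(iii) They are the directions of $W(X,\bm D)$ and $W(X,\bm D')$ for some separable $X$ and some positive $\bm D,\bm D'$.

(iv) There are coordinates $i,j$ with $u_iu_i'>0$, $u_ju_j'>0$ and $u_i'/u_i\ne u_j'/u_j$.
\end{Theorem}

In the plane, two different outcomes must thus share an open quadrant, so Example \ref{ex} has the smallest possible dimension. The padding in Theorem \ref{curve} is optimal as well.

\begin{Proposition}\label{sharp}
Let $V\subset\real^p$ be a subspace of dimension at least two. Every continuous curve from $I$ to the unit sphere of $V$ is a uniform limit of curves $\eta\mapsto\bm u(\eta)$ if and only if two coordinates vanish identically on $V$.
\end{Proposition}

\subsubsection{Effects on the Test Error}

The construction is stable enough to survive i.i.d.\ sampling. It lets us prescribe the test error as a function of the learning rate, much as \citet{chen21} prescribe the shape of a regression risk curve as a function of the dimension. The proof uses features that are private to single examples, an idea of \citet{wilson17}. Write $\mathrm{err}(\bm u)=\Pr(\bm u^T\bm x\le0)$.

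\begin{Proposition}\label{test}
Let $\varphi:I\to[0,1]$ be continuous and let $\rho\in(0,1)$. There are $N,p,\epsilon$ and a separable distribution with finite support in $\real^p$ such that, with probability at least $1-\rho$ over an i.i.d.\ sample of size $N$,
\[
|\mathrm{err}(\bm u(\eta))-\varphi(\eta)|\le\rho\quad\text{for all }\eta\in I,
\]
while the asymptotic direction of GD has error at most $\rho$.
\end{Proposition}

Unlike the datasets of Theorems \ref{exact} and \ref{curve}, this distribution has a small margin, and $p>N$.

\section{Conclusion}

The weighted SVM description of AdaGrad cannot be supplemented by a dataset-independent stability or monotonicity statement in the learning rate. Even on tightly clustered data and with small steps, all but two coordinates of the asymptotic direction can be prescribed freely, up to normalization. For pairs of runs, the description allows exactly the outcomes that occur.

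These are worst-case and asymptotic statements about the full-batch logistic loss. We bound the number of distinct points in Theorem \ref{exact}, but our proof gives no explicit bound on their multiplicities or on the time needed to approach the limit. We also leave open the exact characterization for three or more runs, and for two learning rates that are fixed in advance. In those cases we only prove that admissibility is sufficient.

\newpage
\begin{center}{\Large\bf Appendix}\end{center}

The logistic loss satisfies $l''=e^{-u}e^{-2l}$ and $-l'=1-e^{-l}$. Hence
\begin{equation}\label{logi}
0<l''\le-l'\le l\le e^{-u}\ \text{ everywhere},\qquad l''\ge e^{-6}\,l\ \text{ wherever } l\le3 .
\end{equation}

\pf{Lemma \ref{cont}}
We first bound the growth of $\bm D$ after a given time. The function $F$ is $\beta_F$-smooth with $\beta_F=\frac14\sum_n\pi_n\|\bm a_n\|^2$, and $\kappa\beta_F\le\lambda$ holds in $\omega_j$ for large $j$. For such a run with $\kappa>0$, smoothness and $D_i\ge\lambda$ give
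\[
F(\bm v(t))-F(\bm v(t+1))\ \ge\ \frac\kappa2\sum_i\frac{\partial_iF(\bm v(t))^2}{D_i(t)}\ \ge\ \frac12\sum_i\big(D_i(t)-D_i(t-1)\big).
\]
Summing over time,
\begin{equation}\label{tail}
\|\bm D_\infty-\bm D(t-1)\|_1\le2F(\bm v(t)).
\end{equation}
For a flow, the same bound at time $\tau$ follows from \eqref{ident}.

In the variables $(\bm v,\bm D^2)$, a step of \eqref{resc} is an Euler step for \eqref{flow} up to an error $O(\kappa^2)$. On the region where all $D_i\ge\lambda/2$, the vector fields of $\omega_j$ are uniformly bounded and Lipschitz, and they converge locally uniformly to that of $\omega$. Fix $T$. By Gronwall's inequality, the state of run $j$ after $\lceil T/\kappa_j\rceil$ steps (at time $T$, if $\kappa_j=0$) converges to the state $(\bm v(T),\bm D(T))$ of the limiting flow. By \eqref{tail},
\[
\limsup_j\|\bm D_\infty(\omega_j)-\bm D(T)\|_1\le2F(\bm v(T)).
\]
Letting $T\to\infty$ proves the first claim.

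Now let $\bm w_*$ separate the points of $\omega$. By \eqref{ident}, $\bm D$ is bounded, so $\int_0^\infty\|\nabla F\|^2<\infty$. Thus
$-\bm w_*^T\nabla F=\sum_n\pi_n|l'(\bm v^T\bm a_n)|\,\bm w_*^T\bm a_n$
tends to zero along some sequence of times. All margins tend to infinity along this sequence. Since $F$ decreases, $F_\infty=0$, and so $\bm D_\infty(\omega_j)\to\bm D_\infty(\omega)$.

For each $\delta>0$, the vector $(1+\delta)W(\omega)$ is feasible for $\omega_j$ when $j$ is large. So the vectors $W(\omega_j)$ are bounded, and each of their limit points is feasible and optimal for $\omega$. The minimizer is unique, which proves the last claim. \eop

\pf{Lemma \ref{amp}}
Write $\bm v=(x,y,\bm z)$ and $F=L+R$, where
\[
L(x,y)=l\big((1-\nu)x+\theta y\big)+l\big((1+\nu)x+\theta y\big)+2\,l(x-\theta y)
\]
and $R$ is the loss of the further points. Subscripts $x,y,\bm z$ denote partial derivatives, and terms with $\bm z$ are omitted when $p=2$. Put
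\[
A=D_1,\qquad B=D_2,\qquad G=-F_x,\qquad q=\dot y .
\]
The positive constants $c,C$ depend only on $\nu,\theta,M,p$ and may change from line to line. We take $\lambda$ small in terms of these four quantities. Then $F\le F(\bm 0)\le3$ along the flow, and $\lambda\le D_i\le2$ by \eqref{ident}.

\medskip
\textbf{Step 1. Bounds on the trajectory.}
The first coordinates of all points lie in $[1/4,2]$. So $\dot x=G/A>0$, and
\[
|R_y|+\|R_{\bm z}\|\le C\lambda|R_x|\le C\lambda\min(R,\dot x).
\]
Dividing by $D_i\ge\lambda$, we get
\begin{equation}\label{zdot}
|R_y|/B+\|\dot{\bm z}\|\le C\min(R,\dot x).
\end{equation}
Since $l'$ is increasing, $L_y$ has the sign of $y$ whenever $\theta|y|>\nu x/2$. At such times $\frac d{d\tau}|y|\le C\dot x$ by \eqref{zdot}. It follows that $\|\bm v\|\le Cx$ at all times. Therefore
\[
\bm v^T\bm r_j\ge(1-2\nu)x-M\lambda\|\bm v\|\ge x/4,\qquad R\le M\lambda e^{-x/4}.
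\]
Every value of $l$ occurring in $F$ is now known to be at most $3$, and \eqref{logi} gives
\begin{equation}\label{comp}
cF\le G\le CF,\qquad L_{yy}\ge cL,\qquad |L_y|+|L_{xy}|\le CL .
\end{equation}

By Lemma \ref{cont}, $F\to0$. Hence $x$ increases to infinity and can serve as the time variable. From $\dot F\le-G\dot x$ we get $dF/dx\le-cF$, so $F\le3e^{-cx}$. While $x\le1$ the vector $\bm v$ is bounded, so $L\ge c$. As $dA/dx=G/2$, this gives
\begin{equation}\label{Alow}
A\ge c\min(x,1).
\end{equation}
For $i\ge3$, \eqref{ident} and \eqref{zdot} yield
\[
0\le\log\frac{D_{\infty,i}}\lambda\le C\int_0^\infty R\,dx\le C\lambda ,
\]
which is the third claim of the lemma.

Define $\psi=-L_{xy}/L_{yy}$ and $f=\psi\dot x$. The points \eqref{four} were chosen so that
\[
L_y(0,0)=L_{xy}(0,0)=0 .
\]
Thus $\psi$ is smooth and vanishes at the origin. It is bounded along the flow by \eqref{comp}, so $|\psi|\le C\min(x,1)$. Together with \eqref{Alow}, this gives
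\begin{equation}\label{fb}
|f|\le CF .
\end{equation}

\medskip
\textbf{Step 2. The bound $|q|\le CF$.}
Differentiate $Bq=-F_y$ and use $\dot B=Bq^2/2$. The result is
\begin{equation}\label{qeq}
B\dot q=L_{yy}(f-q)-\big(\tfrac12Bq^2+R_{yy}\big)q+E,\qquad E=-R_{xy}\dot x-R_{y\bm z}^T\dot{\bm z}.
\end{equation}
Here $0\le R_{yy}\le C\lambda R$, and $|E|\le C\lambda R\dot x$ by \eqref{zdot}.

While $x\le1$ we have $L_{yy}\ge c$ and $|f|\le C$. We also have $|E|\le C$, because $\lambda\dot x\le G$. By \eqref{qeq}, $|q|$ decreases whenever it exceeds a certain constant. Initially $|q|=|R_y|/\lambda\le C$. Since $F\ge c$ in this range, we conclude that $|q|\le C_0F$ for $x\le1$, for some constant $C_0$.

Let $Q>C_0$ be a large constant, to be fixed before $\lambda$. The constants $c,C$ in the following argument do not depend on $Q$. Suppose there is a first time at which $|q|=QF$. Then $x>1$ at that time. Up to that time,
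\[
\int q^2\,d\tau\le CQ^2\int G^2\,d\tau\le CQ^2A^2\le CQ^2 .
\]
So \eqref{ident} gives $B\le\lambda e^{CQ^2}\le Q^{-2}$ for small $\lambda$. At that time $\dot x\le CF$ by \eqref{Alow}, and hence
\[
|E|\le CBF^2,\qquad-\dot F=\sum_iD_i\dot v_i^2\le CF^2+BQ^2F^2\le CF^2 .
\]
Moreover $BQF=|F_y|\le CL+CBF$. For large $Q$ this forces $L_{yy}\ge cBQF$, while $|f|\le QF/2$ by \eqref{fb}. Now \eqref{qeq} gives
\[
\frac d{d\tau}\big(|q|-QF\big)\le-\frac{L_{yy}}B\cdot\frac{QF}2+\frac{|E|}B-Q\dot F\le(-cQ^2+C+CQ)F^2 .
\]
For large $Q$ the right side is negative, which is impossible at the first time that $|q|-QF$ reaches zero. Fixing such a $Q$ and absorbing it into $C$, we have at all times
\begin{equation}\label{qb}
|q|\le CF,\qquad B\le C\lambda .
\end{equation}
The first identity in \eqref{ident} now gives $2D_{\infty,1}=4\log2+O(\lambda)$, which is the first claim.

\medskip
\textbf{Step 3. The limit of $q$.}
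Let $\phi(x)/\theta$ be the minimizer of the strictly convex, coercive function $L(x,\cdot)$, and let $\Lambda(x)$ be the minimum. The functions $\phi,\Lambda$ are smooth and depend only on $\nu$. They satisfy $\phi(0)=0$ and
\[
\Lambda'(x)=L_x(x,\phi(x)/\theta)<0,\qquad\phi'(x)/\theta=\psi(x,\phi(x)/\theta).
\]

Let $\lambda\to0$ along any sequence of losses allowed by the lemma, and regard all quantities as functions of $x$. Fix $x_1>0$. The following limits are uniform on $[x_1/2,x_1]$. By \eqref{qb}, $|L_y|\le B|q|+|R_y|\le C\lambda$. Since $y$ is bounded and $L_{yy}$ is bounded below on compact sets, $y\to\phi/\theta$. Hence $G\to-\Lambda'$, and \eqref{ident} gives $2A\to\Lambda(0)-\Lambda$. Therefore
\[
\dot x\to V:=\frac{-2\Lambda'}{\Lambda(0)-\Lambda}>0,\qquad f\to f_0:=\frac{\phi'V}\theta .
\]
Equation \eqref{qeq} becomes
\[
\frac{dq}{dx}=\Omega\,\big(f_0-q+o(1)\big),\qquad\Omega=\frac{L_{yy}}{B\dot x}\to\infty .
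\]
By variation of constants, $q(x_1)$ is a weighted average of the bounded number $q(x_1/2)$ and the values $f_0(x)+o(1)$. The total weight to the left of $x_1-\delta$ is $\exp(-\int_{x_1-\delta}^{x_1}\Omega\,dx)$, which tends to zero for each small $\delta>0$. As $f_0$ is continuous, $q(x_1)\to f_0(x_1)$.

By \eqref{comp} and \eqref{qb}, $q^2/\dot x\le CF\le Ce^{-cx}$. Dominated convergence and \eqref{ident} give
\[
\log\frac{D_{\infty,2}}\lambda=\frac12\int_0^\infty\frac{q^2}{\dot x}\,dx\ \longrightarrow\ \frac J{\theta^2},\qquad
J=\int_0^\infty\phi'(x)^2\,\frac{-\Lambda'(x)}{\Lambda(0)-\Lambda(x)}\,dx<\infty .
\]
If $J$ were zero, then $\phi$ would vanish on $[0,\infty)$. We would then have $l'((1-\nu)x)+l'((1+\nu)x)=2l'(x)$ for all $x>0$. This is false, because $l'((1-\nu)x)/l'(x)\to\infty$. \eop

\pf{Lemma \ref{read}}
By \eqref{adm}, the numbers $y_k$ decrease strictly and the numbers $\eta_ky_k$ increase strictly. Let $\Phi_0:\real\to\real$ be the continuous piecewise affine function with $\Phi_0(y_1)=0$ and slopes
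\[
-2\eta_my_m\ \text{ on }(-\infty,y_m),\qquad-\tfrac12(\eta_ky_k+\eta_{k+1}y_{k+1})\ \text{ on }(y_{k+1},y_k),\qquad1\ \text{ on }(y_1,\infty).
\]
It is convex, nonnegative and coercive, and
\begin{equation}\label{kink}
-\eta_ky_k\in\operatorname{int}\partial\Phi_0(y_k)\qquad(k=1,\dots,m).
\end{equation}
Let $\bm Z(y)$ interpolate the values $\bm Z(y_k)=\bm z_k$ linearly, and extend it by constants outside $[y_m,y_1]$. The slope of $\Phi_0$ jumps upward at every breakpoint of $\bm Z$. So for a small $\alpha>0$ all the functions $\Phi_0\pm\alpha Z_i$ are convex. It follows that
\[
\Phi(\bm\xi)=\Phi_0(y)+\alpha\|\bm z-\bm Z(y)\|_\infty,\qquad\bm\xi=(y,\bm z),
\]
is convex, nonnegative and coercive. It is a maximum of $n\le(m+1)\max(1,2p-4)$ affine functions. Define the vectors $\bm b_j=(b_{j0},\bm b_j')$ by
\[
\Phi(\bm\xi)=\max_{j\le n}\big(b_{j0}+\bm\xi^T\bm b_j'\big).
\]
In the rest of this proof, constants depend only on the list and on $\Phi$. Take $\delta\le1$ with $\delta|b_{j0}|<1$ for all $j$. Then $\bm e_1$ separates the points $\bm e_1-\mu\bm b_j$.

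\medskip
\textbf{Step 1. Reduction to an unconstrained problem.}
Let $(w_1,\bm w')$ be the minimizer in the statement. Since $\Phi$ is bounded below, some $j$ has $\bm w'^T\bm b_j'\ge0$. Its constraint gives $w_1(1-\mu b_{j0})\ge1$, so $w_1>0$. Put $\bm\xi=\bm w'/w_1$. The constraints say that $w_1(1-\mu\Phi(\bm\xi))\ge1$, so $w_1\ge1$. Every active constraint attains the maximum that defines $\Phi(\bm\xi)$.

By the KKT conditions, $(1,\mu\bm d\odot\bm\xi)$ is a positive multiple of $(1-\mu\bar b_0,-\mu\bar{\bm b}')$, where $(\bar b_0,\bar{\bm b}')$ is a convex combination of active vectors $\bm b_j$. Thus $\bar{\bm b}'\in\partial\Phi(\bm\xi)$ and
\[
\bar{\bm b}'+\tilde{\bm d}\odot\bm\xi=\bm 0,\qquad\text{where }\tilde{\bm d}=(1-\mu\bar b_0)\bm d .
\]
So $\bm\xi$ minimizes the convex function $\Phi+\frac12\sum_i\tilde d_i\xi_i^2$, and $\|\tilde{\bm d}-(\eta,0,\dots,0)\|\le C\delta$. Comparison with the point $\bm\xi_1$ gives $\Phi(\bm\xi)\le C$. Hence $\bm\xi$ lies in a fixed ball, which we take to contain all the $\bm\xi_k$. On this ball the minimized function differs from
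\[
H_\eta(y,\bm z)=\Phi(y,\bm z)+\tfrac12\eta y^2
\]
by a function whose size and Lipschitz constant are at most $C\delta$.

\medskip
\textbf{Step 2. Location of the minimizer.}
The unique minimizer of $H_\eta$ is $(y,\bm Z(y))$, where $0\in\partial\Phi_0(y)+\eta y$. Let $\eta\in[\eta_k,\eta_{k+1}]$. By \eqref{kink}, the set $\partial\Phi_0(y)+\eta y$ contains a nonnegative number at $y_k$ and a nonpositive number at $y_{k+1}$. So the minimizer of $H_\eta$ lies on $[\bm\xi_k,\bm\xi_{k+1}]$. Along any sequence with $\delta\to0$ and $\eta\to\eta_*$, every limit point of $\bm\xi$ minimizes $H_{\eta_*}$. By compactness, $\bm\xi$ is within $\rho$ of the segment once $\delta$ is small, uniformly in $\eta$.

Finally, \eqref{kink} and the Lipschitz continuity of $\bm Z$ give, for each $i$,
\[
H_{\eta_i}(\bm\xi)-H_{\eta_i}(\bm\xi_i)\ge c|y-y_i|+\alpha\|\bm z-\bm Z(y)\|_\infty\ge c'\|\bm\xi-\bm\xi_i\| .
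\]
When $\eta=\eta_i$, Step 1 bounds the left side by $C\delta\|\bm\xi-\bm\xi_i\|$. For $\delta<c'/C$ this forces $\bm\xi=\bm\xi_i$. \eop

\pf{Theorem \ref{exact}}
We may assume $\rho<1$. Take $\delta$ and $\bm b_1,\dots,\bm b_n$ from Lemma \ref{read}. Put $\nu=\rho/4$ and take $J$ from Lemma \ref{amp}. Choose $0<\theta\le\nu/(y_1+1)$ so small that $\Gamma=e^{J/\theta^2}$ satisfies $\eta_m\sqrt p/\Gamma\le\delta/2$. For a positive integer $K$, set
\[
\mu=\frac{\Gamma\sqrt\epsilon}{2K\log2},\qquad\bm r_j=(1-2\nu)(\bm e_1-\mu\bm b_j).
\]
Let $X$ consist of $K$ copies of the list \eqref{four} and one copy of each $\bm r_j$. It has at most $n+3\le2p(m+1)$ distinct points. For large $K$ they are all at distance less than $\rho$ from $\bm e_1$, and $\mu\le\delta$.

In the rescaled form, $\lambda=\eta\sqrt\epsilon/K$ and each $\bm r_j$ has weight $1/K$. So Lemma \ref{amp} applies with an $M$ that is independent of $K$ and of $\eta\in[\eta_1,\eta_m]$. For the flow it gives, uniformly in $\eta$,
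\[
\bm d:=\frac{(D_{\infty,2},\dots,D_{\infty,p})}{\mu D_{\infty,1}}\ \longrightarrow\ \Big(\eta,\frac\eta\Gamma,\dots,\frac\eta\Gamma\Big)\qquad(K\to\infty).
\]
Fix $K$ so large that $\|\bm d-(\eta,0,\dots,0)\|\le3\delta/4$ for all these $\eta$. For all small $\sigma$, statement (i) holds, and by Lemma \ref{cont} the corresponding vector $\bm d$ of the discrete run on $\sigma X$ satisfies $\|\bm d-(\eta,0,\dots,0)\|\le\delta$.

The vector $\bm h_\infty^{-1}$ is proportional to $(1,\mu\bm d)$. By Lemma \ref{read}, the minimizer of \eqref{svm} under the constraints of the $\bm r_j$ alone is $(1-2\nu)^{-1}w_1(1,\bm\xi)$, where $w_1\ge1$, $\bm\xi=(y,\bm z)$ and $|y|\le y_1+1$. Its inner product with each point of \eqref{four} is at least
\[
\frac{1-\nu-\theta|y|}{1-2\nu}\ge1 .
\]
So it is also the minimizer for all of $X$. By Theorem \ref{qq}, $\bm u(\eta)$ is the direction of $(1,\bm\xi)$, which proves (ii). The map from $\bm\xi$ to this direction is $1$-Lipschitz and sends segments to shorter great circle arcs, which proves (iii). \eop

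\pf{Theorem \ref{curve}}
For $a>0$, let $\tilde{\bm c}(\eta)$ be the direction of
\[
\Big(c_1(\eta)+a,\ \ \frac{a\,(c_1(\eta)+a)}{\sqrt\eta},\ \ c_3(\eta),\ \dots,\ c_p(\eta)\Big).
\]
Fix $a$ so small that $\tilde{\bm c}$ is uniformly within $\rho/4$ of $\bm c$. Since $\tilde c_2/\tilde c_1=a/\sqrt\eta$, the list $(\eta_k,\tilde{\bm c}(\eta_k))_k$ is admissible for every grid in $I$. Choose a grid that contains the endpoints and is so fine that, for $\eta\in[\eta_k,\eta_{k+1}]$, the whole $k$th arc is within $\rho/4$ of $\tilde{\bm c}(\eta)$.

Theorem \ref{exact}, with accuracy $\rho/4$, gives a dataset $X_0$ for which $\|\bm u(\eta)-\bm c(\eta)\|\le3\rho/4$ on $I$ for all small $\sigma$. By Lemma \ref{cont}, the same bound holds for the direction of $W(\omega)$, where $\omega$ describes the flow on $X_0$. Apply Lemma \ref{cont} once more, now as $X\to X_0$, $\sigma\to0$ and $\bm v(0)=\sigma\bm w(0)\to\bm 0$. Since $I$ is compact, there are a neighborhood of $X_0$ and a number $\sigma_0$ for which the additional error is at most $\rho/4$ and Assumptions 1 and 2 hold. \eop

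\pf{Proposition \ref{random}}
Write $\bm u_k=\bm\gamma_k/\|\bm\gamma_k\|$ with independent standard Gaussian vectors $\bm\gamma_k$. For $i\le p/2$, consider the event that the coordinates $(2i-1,2i)$ witness admissibility. It is an open condition on these two coordinates of the $\bm\gamma_k$ alone, and it holds when $\gamma_{k,2i-1}=1$ and $\gamma_{k,2i}=\eta_k^{-1/2}$. So these events are independent, and they have a common probability $\pi>0$ that does not depend on $p$. All of them fail with probability $(1-\pi)^{\lfloor p/2\rfloor}\le e^{-\pi p/3}$. Theorem \ref{exact} gives the last statement. \eop

\pf{Proposition \ref{init}}
We may assume $\rho\le y_m/2$. Apply Lemma \ref{read} to the list $(s_k,\bm u_k)_k$. For a large integer $H$, put $\mu=1/(H\log2)$. Let $X$ consist of $H^2$ copies of $\bm e_1$, $H$ copies of $\bm e_2$, and the $n$ points $\zeta(\bm e_1-\mu\bm b_j)$. For $\zeta>0$ it is separated by $\bm e_1+\bm e_2$. Run AdaGrad on $\sigma X$ from $\bm w_0(s)=\sigma^{-1}l^{-1}(s)\bm e_2$, and use the rescaled form with $K=1$.

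When $\zeta=\kappa=0$, the coordinates decouple and $F_\infty=n\log2$. Applying \eqref{ident} to each coordinate gives
\[
\bm D_\infty=\lambda\bm 1+\tfrac12\big(H^2\log2,\ Hs,\ 0,\dots,0\big).
\]
By Lemma \ref{cont} and compactness, for each $H$ and all small $\zeta,\sigma>0$, the actual $\bm D_\infty$ is within $2n$ of this vector for all $s\in[s_1,s_m]$. It is then proportional to $(1,\mu\bm d)$ with $\bm d=(s,0,\dots,0)+O(1/H)$.

Fix $H$ so large that Lemma \ref{read} applies. The minimizer for the last $n$ points alone is $\zeta^{-1}w_1(1,y,\bm z)$, with $w_1\ge1$ and $y\ge y_m/2$. For $\zeta\le\min(1,y_m/2)$ it also satisfies the constraints of $\bm e_1$ and $\bm e_2$. We conclude as in the proof of Theorem \ref{exact}. \eop

\pf{Theorem \ref{pairs}}
By Theorem \ref{qq}, each of (i) and (ii) implies (iii).

Assume (iii), and let $\bm w=W(X,\bm D)$ and $\bm w'=W(X,\bm D')$. Optimality of $\bm w$ over a convex set containing $\bm w'$ gives
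\[
\sum_iD_iw_i(w_i'-w_i)\ge0 .
\]
Suppose no term is positive. Then all terms vanish, so $w_i'=w_i$ whenever $w_i\ne0$. This gives $|w_i|\le|w_i'|$ for all $i$, so $\bm w$ is also optimal for $\bm D'$, contradicting uniqueness. Hence some $i$ has $w_i\ne0$ and $w_i'/w_i>1$. By symmetry, some $j$ has $w_j'\neq0$ and $w_j/w_j'>1$. These two coordinates satisfy (iv).

Assume (iv). After exchanging $i$ and $j$ if necessary, $y=|u_j/u_i|$ exceeds $y'=|u_j'/u_i'|$. The list $(\eta,\bm u),(\eta',\bm u')$ is admissible whenever $\eta'/\eta>y/y'$. Theorem \ref{exact} gives (i), and Proposition \ref{init} gives (ii). \eop

\pf{Proposition \ref{sharp}}
Sufficiency follows from Theorem \ref{curve} after permuting coordinates. Conversely, suppose at most one coordinate vanishes identically on $V$. Then $V$ contains a unit vector $\bm a$ with at most one zero entry. Its unit sphere contains a curve from $\bm a$ to $-\bm a$. Unit vectors sufficiently close to $\bm a$ and to $-\bm a$ are distinct and agree in sign in at most one coordinate. By Theorem \ref{pairs}, they cannot both be asymptotic directions on one dataset. \eop

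\pf{Proposition \ref{test}}
Fix an integer $n\ge4/\rho$. Apply Theorem \ref{curve} in $\real^3$, with $\epsilon=1$ and high accuracy, to the direction of $(1,0,\varphi(\eta))$. By Lemma \ref{cont}, we obtain a dataset $X=(\bm a_1,\dots,\bm a_{N_0})$ near $\bm e_1$ for which the flow with unit weights and $\lambda=\eta$ satisfies
\begin{equation}\label{ratio}
W_1>0,\qquad|W_3/W_1-\varphi(\eta)|<1/n\qquad(\eta\in I).
\end{equation}
Since $X$ is near $\bm e_1$, the solution $W(X,\bm 1)$ satisfies \eqref{ratio} with $0$ in place of $\varphi$. By Lemma \ref{cont}, there is $\delta\in(0,1)$ such that \eqref{ratio} persists when all weights lie in $[1-\delta,1+\delta]$.

For a sample size $N$, put $P=nN$, $p=3+P$, $K=N/(nN_0)$ and $\epsilon=K^2$. Define the distribution as follows. With probability $1/n$, output $\sigma(\bm a_i,\bm 0)$ with $i$ uniform. Otherwise output
\[
\sigma\,(\zeta U,\ 0,\ -\zeta,\ \bm e_j),
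\]
where $U$ is uniform on $\{1/n,2/n,\dots,1\}$ and $j$ is independent and uniform on $\{1,\dots,P\}$. For $\zeta,\sigma>0$, the first coordinate separates the support. Fix $N$ so large that, with probability at least $1-\rho$, each index $i$ is drawn between $(1-\delta)K$ and $(1+\delta)K$ times. Call these outcomes good. There are finitely many of them, and their probabilities do not depend on $\zeta$ or $\sigma$.

Consider a good outcome in the rescaled form, where $\lambda=\eta$. At $\zeta=\kappa=0$ its points are still separable. Both the flow and problem \eqref{svm} then split into the first three coordinates and the rest, so \eqref{ratio} holds. By Lemma \ref{cont} and compactness, we can fix $\zeta,\sigma>0$ so that \eqref{ratio} and Assumption 2 hold for every good outcome and every $\eta\in I$. The continuity argument for $W$ at the end of the proof of that lemma also preserves the bound for the unweighted solution.

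With probability at least $1-2/n$, a test point is of the second kind and its index $j$ does not occur in the sample. The corresponding coordinate of $W$ is then zero, so the point is misclassified exactly when $U\le W_3/W_1$. By \eqref{ratio}, this has conditional probability within $2/n$ of $\varphi(\eta)$ for AdaGrad, and conditional probability zero for GD. Hence $|\mathrm{err}(\bm u(\eta))-\varphi(\eta)|\le4/n\le\rho$, and GD has error at most $2/n$. \eop

\end{document}
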